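# Sharp exploration thresholds for Q-learning fictitious play in potential games with unknown noisy rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning fictitious play is known to converge in an $n$-agent potential game with unknown noisy rewards if each agent explores with probability of order $t^{-1/n}$, so that every joint action is sampled infinitely often. We ask how much of this joint exploration the algorithm needs. The answer depends on whether the agents see the same noise. With private noise and exploration probability of order $t^{-\beta}$, the guarantee holds exactly when $\beta\le 1/(n-1)$. Beyond this threshold, three or more agents can cycle forever on an open set of identical interest games. On a hypergraph, $n$ is replaced by the size of the largest local game. With a common reward whose noise has full support, the dependence on $n$ disappears: in almost every identical interest game, the algorithm converges almost surely to a strict pure equilibrium if and only if the exploration probabilities have infinite sum.

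**Key words.** Learning in games, fictitious play, joint action learners, exploration.

**AMS subject classifications.** 91A26, 68T05, 62L20

## 1. Introduction

When a distributed system has to learn its objective while operating, every experiment costs performance. Experiments involving several agents are especially expensive, because independent agents can carry them out only by deviating at the same time by chance.

Chapman et al. [2011] meet this difficulty in their analysis of *Q-learning fictitious play*. Each agent estimates the reward of every joint action, and responds ε-greedily to the empirical frequencies of the others. They prove convergence to Nash equilibrium in potential games when exploration decays like $t^{-1/n}$. In graphical and hypergraphical games they improve this to $t^{-1/J}$, where $J$ is the largest number of agents in one reward table. These schedules ensure that every table entry is learned. However, they leave the agents exploring in roughly $T^{1-1/J}$ of the first $T$ rounds.

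A pure equilibrium is certified by unilateral deviations alone, and these are all tried infinitely often under the schedule $1/t$. It is therefore natural to ask whether joint exploration is needed by the algorithm, or only by its proof. The difficulty is that a fictitious player multiplies marginal frequencies. It can thus give lasting weight to a joint action that is no longer played, and whose estimate is wrong.

We answer the question for the algorithm with its standard averaging step sizes. Our main results are as follows.

1. The schedule $t^{-1/(J-1)}$ suffices in every potential game, although some rewards may never be learned (Theorem 4.2). In particular, $1/t$ suffices on any network of pairwise games.
2. With private noise, this exponent is sharp on every hypergraph (Corollary 5.4). For $n\ge3$ agents in standard normal form, any larger exponent permits perpetual cycling on an open set of identical interest games. Any exponent above $1/(n-2)$ permits it in *every* game with enough actions (Theorem 5.3).
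3. With common noise, joint exploration is unnecessary. In almost every identical interest game, any nonsummable schedule leads almost surely to a *strict pure* equilibrium (Theorem 6.10).

For example, on a set of identical interest games of positive measure, the critical exponent is $1$ under a shared Gaussian error. It drops to $1/(n-1)$ when independent Gaussian errors of arbitrarily small variance are added.

Section 2 discusses earlier work and Section 3 sets out the model. Sections 4, 5 and 6 prove the three results in turn, and Section 7 concludes.

## 2. Related work

The algorithm is a form of the *joint action learner* of Claus and Boutilier [1998]. They argued informally that such learners reach a pure equilibrium of an identical interest game, provided that each agent tries its own actions infinitely often and becomes greedy in the limit. Our third result proves this for ε-greedy learners in generic games with common noise. Our second shows that it fails with private noise.

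The closest rigorous result is Corollary 5.3 of Chapman et al. [2011]. It gives convergence to the set of possibly mixed equilibria when all entries are learned. Chapman et al. [2013] apply the same estimation approach to adaptive play, better-reply processes and regret matching. Baudin and Laraki [2022] treat smooth fictitious play with estimated payoffs, and obtain regularised equilibria. Other methods change the learning rule, for instance by introducing synchronised exploration phases [Marden et al., 2009; Arslan and Yüksel, 2017].

On the selection of pure equilibria, Swenson et al. [2018] show that continuous-time best-response dynamics in a regular potential game avoid mixed equilibria from almost every initial condition. Swenson and Poor [2019] show that smooth fictitious play ends near a pure equilibrium in generic two-action potential games. Both assume known rewards. We use an observation of Swenson et al. [2018]: near a regular mixed equilibrium, the potential is quadratic in the distance, while its rate of increase is linear. The nonconvergence theorem of Pemantle [1990] does not apply here. Our drift is discontinuous, and each observation perturbs it in a single direction, with a step size that depends on past play.

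Cycles with geometrically lengthening stages go back to Shapley [1964], and appear with many actions in Goldberg et al. [2011]. In potential games with known rewards, fictitious play can be extremely slow [Panageas et al., 2023], but it does approach equilibrium. The persistence of estimates that discourage their own correction is known as the hot stove effect [Denrell and March, 2001]. In our construction, such estimates drive a cycle even though every agent keeps trying all of its actions.

## 3. Background

This section defines the games, the noise and the learning process.

**3.1. Games and their representations.** There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ with $|A_i|\ge2$, and a reward $r_i:A\to\mathbb R$, where $A=\prod_iA_i$. Rewards extend multilinearly to mixed profiles $\sigma$. We write $\sigma(a)=\prod_i\sigma_i(a_i)$, and $\delta_a=(\delta_{a_i})_i$ for the profile of unit vectors corresponding to $a$.

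A game is a *potential game* if there is a function $P$ such that each $r_i-P$ is independent of $a_i$. It has *identical interests* if all the $r_i$ equal one function $r$. The Nash equilibria are the zeros of
$$\operatorname{gap}_r(\sigma)=\max_i\max_{b\in A_i}\,[r_i(b,\sigma_{-i})-r_i(\sigma)].$$
A joint action is a *strict* equilibrium if every unilateral deviation is strictly worse. An *$\eta$-best response* earns within $\eta$ of the maximum.

Each reward is stored as a sum of tables, $r_i(a)=\sum_{\gamma\in\Gamma_i}r_{i,\gamma}(a_\gamma)$, where each *scope* $\gamma$ is a set of agents containing $i$.

- In standard normal form (SNF), the only scope is the set of all agents.
- In graphical normal form (GNF), the scope of $i$ consists of $i$ and its neighbours.
- In hypergraphical normal form (HNF), the scopes of $i$ are the local games containing $i$.

Let $J_i$ be the size of the largest scope, of any agent, that contains $i$. We assume $J_i\ge2$, and put $J=\max_iJ_i$.

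**3.2. Unknown noisy rewards.** On the $k$th play of $a\in A$, agent $i$ observes $r_{i,\gamma}(a_\gamma)+e_{i,\gamma}(a,k)$ for each $\gamma\in\Gamma_i$. The vectors $e(a,k)=(e_{i,\gamma}(a,k))_{i,\gamma}$ are independent and identically distributed, with mean zero and finite variance.

DEFINITION 3.1. *The noise is* private *if $e(a,k)$ falls in every nonempty open set with positive probability. It is* common *if the game is an identical interest game in SNF, all agents observe the same error, and this error has support $\mathbb R$. With common noise, all agents also start from the same estimates.*

For either kind of noise and any $\eta>0$,
$$\Pr\big(|e(a,1)+\dots+e(a,k)|<\eta k\ \text{ for all }k\ge1\big)>0.\tag{3.1}$$
Indeed, by the strong law there is a $K$ such that, with positive probability, the $j$th partial sum has norm at most $K+\eta j/2$ for every $j$. It suffices to precede such a sequence by at least $2K/\eta$ terms of norm less than $\eta/2$.

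**3.3. Review of Q-learning fictitious play.** Let $\mathcal F_t$ be the history before round $t$. The *belief* $\sigma_i^t$ is the empirical distribution of $a_i^1,\dots,a_i^{t-1}$, with $\sigma^1$ arbitrary. The *estimate* $Q^t_{i,\gamma}(a_\gamma)$ is the average of the earlier observations of that entry, or a fixed initial value if there are none. Put $Q_i^t=\sum_\gamma Q^t_{i,\gamma}$. An action is *greedy* if it maximises $Q_i^t(\cdot,\sigma^t_{-i})$, and a round is *greedy* if all agents take greedy actions.

DEFINITION 3.2. *In* Q-learning fictitious play, *the agents randomise independently of one another and of the noise, with*
$$\Pr(a_i^t=b\mid\mathcal F_t)\ge\frac{\varepsilon_{i,t}}{|A_i|}\quad\forall b\in A_i,\qquad \Pr(a_i^t\text{ is not greedy}\mid\mathcal F_t)\le\varepsilon_{i,t}.\tag{3.2}$$
*Each schedule $\varepsilon_{i,t}\in(0,1/2]$ is deterministic, nonincreasing and tends to zero. We write $\varepsilon_t$ when it is the same for all agents.*

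This covers the rule of Chapman et al. [2011], as well as uniform exploration with any tie-breaking rule.

We use three standard facts, each of which holds almost surely.

- Nongreedy rounds have density zero.
- Every estimate converges, and its limit is correct if the entry is sampled infinitely often.
- If $X_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then $\sum_tX_t$ and $\sum_t\mathbb E[X_t\mid\mathcal F_t]$ converge or diverge together (the conditional Borel–Cantelli lemma).

We also use the following theorem of Leslie and Collins [2006]. Suppose that $\sigma^{t+1}=\sigma^t+(\pi^t-\sigma^t+M^t)/t$, that $\sum_tM^t/t$ converges, and that $\pi^t$ is a profile of $o(1)$-best responses to $\sigma^t$ in a potential game. Then the limit points of $\sigma^t$ form a connected set of Nash equilibria. Taking $\pi^t$ to be the conditional law of $a^t$, and $M^t=\delta_{a^t}-\pi^t$, gives the next lemma.

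LEMMA 3.3. *Almost surely, the following holds for every potential game $v$. If $Q_i^t(b,\sigma_{-i}^t)-v_i(b,\sigma^t_{-i})\to0$ for all $i$ and $b$, then the limit points of $\sigma^t$ form a connected set of Nash equilibria of $v$.*

**3.4. Problem definition.** We seek the schedules for which $\operatorname{gap}_r(\sigma^t)\to0$ almost surely. We do not require all estimates to become correct.

## 4. Convergence with incomplete reward estimates

An entry affects decisions in the limit only if the opponents' actions in it are played often. One member of its scope therefore has no need to explore.

LEMMA 4.1. *Suppose that $\varepsilon_{i,t}\ge ct^{-1/(J_i-1)}$ for all $i$ and $t$, where $c>0$. Then, almost surely, $Q_i^t(b,\sigma_{-i}^t)-r_i(b,\sigma_{-i}^t)\to0$ for all $i$ and $b$.*

*Proof.* Entries sampled infinitely often are learned. These include all entries with a singleton scope, since $\sum_t\varepsilon_{i,t}=\infty$.

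Let $|\gamma|\ge2$ and $j\in\gamma$. Every $l\in\gamma$ has $J_l\ge|\gamma|$, so for some $c'>0$,
$$\Pr(a^t_\gamma=a_\gamma\mid\mathcal F_t)\ge c't^{-1}\Pr(a_j^t=a_j\mid\mathcal F_t).$$
If $a_\gamma$ is played finitely often, two applications of the conditional Borel–Cantelli lemma give $\sum_tI\{a_j^t=a_j\}/t<\infty$. By Kronecker's lemma, $\sigma_j^t(a_j)\to0$, and this holds for every $j\in\gamma$. The error in $Q_{i,\gamma}^t(a_\gamma)$ is then eventually constant, while its weight $\prod_{j\in\gamma\setminus\{i\}}\sigma_j^t(a_j)$ tends to zero. □

Lemmas 3.3 and 4.1 give our first result.

THEOREM 4.2. *In every potential game in SNF, GNF or HNF, if $\varepsilon_{i,t}\ge ct^{-1/(J_i-1)}$ for some $c>0$, then the limit points of $\sigma^t$ almost surely form a connected set of Nash equilibria.*

In the other direction, a summable schedule is never enough.

LEMMA 4.3. *Suppose that the noise is private or common, and that $\sum_t\varepsilon_t<\infty$. For every $a\in A$, with positive probability $a^t=a$ for all large $t$.*

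*Proof.* Let $\bar r$ bound the absolute values of all true table entries. By (3.1), with positive probability the running means of the noise at $a$ have norm below $1$, and the first observations at all other joint actions lie in $(-\bar r-4,-\bar r-3)$. Given this, with positive probability every joint action is played once, then $a$ is played until a large round $t_0$, and all later rounds are greedy. By induction, $a$ is the only greedy profile after $t_0$. □

## 5. Fictitious play with private noise

We now show that the exponent in Theorem 4.2 cannot be improved. We construct an identical interest game $P$ and a wrong estimate $u$ of it. Fictitious play in $u$ follows a robust cycle, and the errors in $u$ can be discovered only if $n-1$ agents leave that cycle at once.

**5.1. The construction.** Let $n\ge3$ and work in SNF. Define
$$d_j=(n+j)(n+1)\quad(2\le j\le n-1),\qquad d=d_{n-1},\qquad W=nd+n^2+1,$$
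$$L=W+d+2n=2n(n+1)^2,\qquad m=n(2L+1).$$
Suppose that each agent has at least $2L+1$ actions. Label $2L+1$ of the actions of agent $i$ by the residues $k\in\mathbb Z_m$ with $k\equiv i\pmod n$.

We describe rewards by multilinear forms, with a variable $x_k$ for the weight on action $k$. For a large integer $\lambda$, put
$$O_k=\prod_{j=2}^{n-1}x_{k-d_j},\qquad E_k=\lambda^{n(L+1)}\prod_{j=1}^{n-1}x_{k+j(n+1)},$$
$$P=\sum_{k\in\mathbb Z_m}x_kx_{k-1}O_k,\qquad u_i=P-\sum_{k\equiv i\ (\mathrm{mod}\ n)}x_k\,(\lambda x_{k-1-n}O_k+E_k).$$
Since $d_j\equiv j\pmod n$, every monomial contains one action of each agent. In $u$, unlabelled actions earn zero, and action $k$ earns
$$U_k=O_kG_k+O_{k+1}x_{k+1}+D_k-E_k,\tag{5.1}$$
where
$$G_k=x_{k-1}-\lambda x_{k-1-n},\qquad D_k=\sum_{j=2}^{n-1}x_{k+d_j}x_{k+d_j-1}\prod_{\substack{2\le l\le n-1\\ l\ne j}}x_{k+d_j-d_l}.$$
The term $O_kG_k$ makes $k$ attractive once $k-1$ has been played $\lambda$ times as often as its owner's previous action. The term $E_k$ stops an agent from returning to a recently abandoned action.

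The cycle consists of the joint actions $c_p=\{p-n+1,\dots,p\}$. Let $A^{(h)}$ be the set of joint actions that differ from every $c_p$ in at least $h$ coordinates. In each monomial of $u_i-P$, all labels are at cyclic distance greater than $n$ from one another. In each monomial of $P$, only one pair is closer. Therefore
$$u_i=P\ \text{ outside }A^{(n-1)},\qquad u_i=0\ \text{ outside }A^{(n-2)}.\tag{5.2}$$

**5.2. Stability of the cycle.** The next lemma is deterministic.

LEMMA 5.1. *For every sufficiently large $\lambda$ there is an $\eta>0$ such that the following holds for all large $p_0$. Put $t_0=2\lambda^{p_0}$, and let $(a^t)$ be a sequence of joint actions such that:*

*(i) $a^t=c_p$ whenever $\eta t_0<t\le t_0$ and $\lambda^p<t\le\lambda^{p+1}$;*

*(ii) for each $t>t_0$, in all but at most $\eta t$ rounds $s\in(t_0,t)$, every agent plays an $\eta$-best response to $\sigma^s$ in $u$.*

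*Then, for each $t>t_0$, every joint action consisting of $\eta$-best responses to $\sigma^t$ in $u$ is one of the $c_p$, and $\operatorname{gap}_P(\sigma^t)\ge\eta$. These two conclusions use only the rounds before $t$. Moreover, for each $p$ there are infinitely many rounds in which every action in $c_p$ has empirical frequency at least $1-5/\lambda$.*

*Proof.* Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$. We take $\lambda$ large, then $\eta$ small, then $p_0$ large.

Set $\tau_p=\lambda^p$ for $p\le p_0$. For $p\ge p_0$, let $\tau_{p+1}$ be $\lambda$ times the number of plays of action $p-n$ in the first $2\tau_p$ rounds. *Stage $p$* consists of the rounds $2\tau_p<t\le2\tau_{p+1}$. In such a round we call $c_p$ *admissible*, and also $c_{p+1}$ if $t>\tau_{p+1}$.

We prove by induction on $t>t_0$ that every joint action of $\eta$-best responses is admissible, and that
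$$\lambda/2\le\tau_{p+1}/\tau_p\le2\lambda\tag{5.3}$$
for every stage reached so far. By (i), (ii) and the induction hypothesis, play was admissible in all but $2\eta t$ of the rounds before $t$. Admissible play uses action $k$ throughout $(2\tau_k,\tau_{k+n}]$. After round $2\tau_{k+n}$, it does not use $k$ again before stage $k+m-1$. When stage $p$ begins, the count of $p-n$ therefore lies between $\tau_p/2$ and $2\tau_p$. This proves (5.3).

*Action counts.* Shift the indices so that $t$ lies in stage $0$, and measure time and counts in units of $\tau_0$. Then $2<t\le4\lambda$, and $\tau_k\asymp\lambda^k$ for $-m\le k\le1$. Let $x_k$ be the count of action $k$ before round $t$. The description of admissible play gives
$$x_k\lesssim\lambda\ \ (\text{all }k),\qquad x_k\lesssim\lambda^{k+n}\ \ (k\ge2-m),\qquad x_k\asymp\lambda^{k+n}\ \ (2-m\le k\le-n).\tag{5.4}$$
We also have
$$G_k\gtrsim\lambda^k\ \ (1-n\le k\le0),\qquad G_1\le0\ \text{ if }t\le\tau_1,\qquad G_2\le0.\tag{5.5}$$
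For the first bound, admissible play uses $k-1$ throughout stage $k-1$, so $x_{k-1}\ge2\tau_k-2\tau_{k-1}-2\eta t$. Also $\lambda x_{k-1-n}\le\tau_k+2\lambda\eta t$, by the definition of $\tau_k$ or by (i). The second bound follows from $x_0\le t$ and $\lambda x_{-n}\ge\tau_1$. The third follows from $x_1\le t$ and $x_{1-n}\ge t/3$.

Put $\omega=\lambda^{\sum_j(n-d_j)}$ and $s_k=\omega\lambda^{(n-1)k}$. Then
$$O_k\asymp\omega\lambda^{(n-2)k}\ \ (-L\le k\le2),\qquad s_k\ge\lambda^{1-W}\ \ (1-n\le k\le0).$$
Finally, we have the upper bound
$$D_k-E_k\lesssim\lambda^{-W}\qquad(-L\le k\le1).\tag{5.6}$$
If $k+d_2\le1$, all labels in $E_k$ lie in $[-L,-n]$. Then $E_k\gtrsim\lambda^{L+n}$, whereas $D_k\lesssim\lambda^{n-1}$. If $k+d_2\ge2$, every term of $D_k$ has a factor $x_{k+d_j}=x_{k+d_j-m}\lesssim\lambda^{1+d+n-m}$. Then $D_k\lesssim\lambda^{d+2n-m}\le\lambda^{-W}$.

*Comparison of rewards.* We represent the labels by $2-m\le k\le1$ and evaluate (5.1) at the counts.

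- **Current actions, $1-n\le k\le0$.** The product $E_k$ contains $x_{k+n+1-m}\lesssim\lambda^{2n+1-m}$, so $E_k\lesssim\lambda^{3n-nL}\le\lambda^{-W}$. By (5.5), $U_k\gtrsim s_k$.

- **Recent actions, $-L\le k\le-n$.** By (5.4),
$$O_kx_{k-1}+O_{k+1}x_{k+1}\lesssim\omega\lambda^{(n-1)(k+1)+n}=s_{k+n}\lambda^{n-(n-1)^2}\le s_{k+n}/\lambda,$$
where the last step uses $n\ge3$. The same agent's current action $k'$ satisfies $k'\ge k+n$. By (5.6), $U_k\lesssim s_{k'}/\lambda$.

- **Old actions, $2-m\le k<-L$.** The term $O_{k+1}x_{k+1}$ and each term of $D_k$ contain a factor $x_l$ with $2-m\le l\le k+d$. So does $O_kx_{k-1}$, unless $k=2-m$, in which case $G_k=G_2\le0$. Hence $U_k\lesssim\lambda^{k+d+2n}\le\lambda^{-W}$.

- **The next action, $k=1$.** If $t\le\tau_1$, then $U_1\lesssim\lambda^{-W}$, by (5.5), (5.6) and $x_2=x_{2-m}\lesssim\lambda^{2-m+n}$.

Thus each current action beats every other action of its owner by at least $\lambda^{-W}$, except possibly action $1$ when $t>\tau_1$. On passing from counts to frequencies, this margin is at least $\lambda^{-W}(4\lambda)^{1-n}>\eta$. This completes the induction.

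*The remaining claims.* The current action $0$ and the old action $n-m$ belong to the same agent. The bounds above give
$$\partial P/\partial x_0\ge U_0\gtrsim\lambda^{1-W},\qquad \partial P/\partial x_{n-m}\lesssim\lambda^{-W},\qquad x_{n-m}\gtrsim\lambda^{-m}.$$
Moving the weight of $n-m$ to $0$ therefore raises $P(\sigma^t)$ by at least a positive constant depending only on $\lambda$ and $n$. We take $\eta$ below this constant. Lastly, at time $\tau_1$, all admissible play since time $2\tau_0\le4\tau_1/\lambda$ has been $c_0$. This gives the frequency bound. □

**5.3. The exploration threshold.** It remains to show that the agents can acquire the estimate $u$ and keep it.

LEMMA 5.2. *Take $\lambda$ and $\eta$ as in Lemma 5.1. Suppose that the noise is private, and that $\sum_t\varepsilon_t^h<\infty$ for an integer $h\ge1$. Suppose also that, for some $\Lambda>0$, we have $|r_i/\Lambda-u_i|<\eta/4$ outside $A^{(h)}$ for all $i$. Then, for large $p_0$, play satisfies (i) and (ii) with positive probability.*

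*Proof.* By (3.1), with positive probability the noise array has two properties:

- At each $a\in A^{(h)}$, the first observation of each agent $i$ is within $\Lambda\eta/2$ of $\Lambda u_i(a)$.
- At each other $a$, all running means of the noise have norm below $\Lambda\eta/4$.

Condition on such an array, which preserves (3.2). With positive probability, play begins by using every joint action once, and then follows the rule in (i) until round $t_0$. Condition on this too.

The probability that $h$ or more agents are nongreedy together in some later round is at most $\binom nh\sum_{t>t_0}\varepsilon_t^h$. Once $n\varepsilon_{t_0}\le\eta/2$, Azuma's inequality bounds by $\sum_{t>t_0}\exp(-\eta^2t/8)$ the probability that some interval $(t_0,t)$ contains more than $\eta t$ nongreedy rounds. For large $p_0$, with probability at least $1/2$ neither event occurs.

On this event we argue by induction on $t>t_0$. As long as no element of $A^{(h)}$ has been played twice, $|Q_i^t/\Lambda-u_i|\le\eta/2$ everywhere. Greedy actions are then $\eta$-best responses in $u$, so (ii) holds up to round $t$. By Lemma 5.1, every greedy profile in round $t$ is one of the $c_p$. The played profile differs from a greedy one in fewer than $h$ coordinates, so it is not in $A^{(h)}$. □

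THEOREM 5.3. *Consider games in SNF with $n\ge3$ agents, each having at least $4n(n+1)^2+1$ actions. Let the noise be private and the initial estimates arbitrary.*

*(a) There is an identical interest game $P$ such that, for every game $r$ sufficiently close to $P$ and every schedule with $\sum_t\varepsilon_t^{n-1}<\infty$, with positive probability $\sigma^t$ does not converge and $\liminf_t\operatorname{gap}_r(\sigma^t)>0$.*

*(b) Let $r$ be any game in which some joint action is not an equilibrium. If $\sum_t\varepsilon_t^{n-2}<\infty$, then with positive probability $\sigma^t$ does not converge and $\limsup_t\operatorname{gap}_r(\sigma^t)>0$.*

*Proof.* For (a), let $|r_i-P|<\eta/4$ everywhere. By (5.2), Lemma 5.2 applies with $h=n-1$ and $\Lambda=1$. Lemma 5.1 then gives perpetual cycling, with $\operatorname{gap}_r(\sigma^t)\ge\eta/2$ for all $t>t_0$.

For (b), label the actions so that $c_0$ is not an equilibrium of $r$. Take $\lambda$ so large that $\operatorname{gap}_r$ is bounded away from zero whenever each action of $c_0$ has weight at least $1-5/\lambda$. By (5.2), Lemma 5.2 applies with $h=n-2$ and $\Lambda>4\max_{i,a}|r_i(a)|/\eta$. The last assertion of Lemma 5.1 finishes the proof. □

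COROLLARY 5.4. *Fix the SNF representation, or the HNF representation on any hypergraph. Let the noise be private, and let $\varepsilon_t=ct^{-\beta}$ with $\beta>0$. Then $\operatorname{gap}_r(\sigma^t)\to0$ almost surely in every potential game with this representation if and only if $\beta\le1/(J-1)$.*

*Proof.* Sufficiency is Theorem 4.2. Necessity for $J=2$ is Lemma 4.3.

For $J\ge3$, place the $J$-agent game $P$ on a scope $\gamma$ of size $J$, and make all other tables zero. Repeat the proof of Lemma 5.2 for the members of $\gamma$, with $h=J-1$ and the following noise event. At each $a$ with $a_\gamma\in A^{(J-1)}$, the first observations are close to $u_i(a_\gamma)$ in the tables for $\gamma$, and close to zero in all other tables. At each other $a$, all running means of the noise are small. Every estimate is a weighted average of running means of observations. With small enough tolerances, we therefore again have $|Q_i^t-u_i|\le\eta/2$ for $i\in\gamma$, and the rest of the argument is unchanged. □

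## 6. Fictitious play with common noise

With common noise, all agents hold the same table $Q^t$, so even a wrong estimate is an identical interest game. This rules out the cycle of Section 5. The remaining danger is a mixed equilibrium of a wrongly estimated game, and we show that the reward noise dislodges it. Symbols introduced in Section 5 are reused with new meanings.

Let $m_t$ be the number of plays of $a^t$ up to and including round $t$. Each pair $(a^t,m_t)$ occurs at most once. Hence $m_t\to\infty$, and for all $T,L\ge1$,
$$\sum_{t\le T}\frac1{m_t}\le|A|(1+\log T),\qquad\sum_t\frac1{m_t^2}\le2|A|,\qquad\big|\{t\le T:m_t\le t/L\}\big|\le\frac{|A|T}{L}.\tag{6.1}$$

**6.1. The limiting estimated game.** Let $\sigma^*$ be an equilibrium of an identical interest game $q^*\in\mathbb R^A$, with supports $C_i$. Put $C=\prod_iC_i$. Let $\mathbb T$ be the space of vectors in $\prod_i\mathbb R^{C_i}$ whose blocks each sum to zero. Let $\Pi$ restrict a vector to the supports and subtract from each block its mean. Define
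$$y(q,\sigma)=\Pi\big(q(b,\sigma_{-i})\big)_{i,b}\in\mathbb T.$$
Thus $y(q^*,\sigma^*)=0$. Let $H:\mathbb T\to\mathbb T$ be the derivative of $y(q^*,\cdot)$ at $\sigma^*$ along $\mathbb T$. It is the Hessian of $q^*$ on the face containing $\sigma^*$, so it is symmetric with zero diagonal blocks.

For $a\in C$ and $\theta\in\mathbb T$, put
$$g(a)=\Pi\big(\delta_{a_i}/\sigma_i^*(a_i)\big)_i,\qquad\Phi\theta=\Pi\big(\theta_i(b)/\sigma_i^*(b)\big)_{i,b}.$$
At $\sigma^*$ we have $\partial y/\partial q(a)=\sigma^*(a)g(a)$. The map $\Phi$ is invertible: if $\Phi\theta=0$, each $\theta_i$ is proportional to $\sigma^*_i$ and sums to zero.

DEFINITION 6.1. *The equilibrium $\sigma^*$ is* nonresonant *if:*

*(i) every action outside the supports is strictly worse than a best response;*

*(ii) $H$ is invertible;*

*(iii) the number $1$ and the probabilities $\sigma_i^*(b)$, for $b\in C_i$ with one $b$ omitted for each $i$, are linearly independent over $\mathbb Q$.*

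Conditions (i) and (ii) are the usual regularity conditions. They imply that the equilibrium is isolated. A pure equilibrium is nonresonant exactly when it is strict.

The *star* of $a$ consists of $a$ and its unilateral deviations. The next lemma is a version of the genericity argument of Harsanyi [1973] in which only one star is perturbed.

LEMMA 6.2. *Fix $a\in A$ and the entries of $q^*$ outside its star. For almost every choice of the entries in the star, every equilibrium with $\sigma^*(a)>0$ is nonresonant.*

*Proof.* Fix $C\ni a$, and let $z$ be the vector of star entries that lie in $C$. At any $\sigma^*$ with support $C$, the vectors
$$g(b,a_{-i})-g(a)=\Phi(\delta_{(b,a_{-i})}-\delta_a),\qquad b\in C_i,\ \ 1\le i\le n,$$
span $\mathbb T$. Hence $\partial y/\partial z$ is onto. The solutions $(z,\sigma^*)$ of $y=0$ therefore form a manifold of dimension $\dim z$, and its projection to $\sigma^*$ is a submersion.

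Its projection to $z$ is critical exactly where $H$ is singular, so Sard's theorem gives (ii) for almost every $z$. The points violating (iii) lie in countably many hypersurfaces of the manifold, and these project to a null set.

For each remaining $z$ there are countably many solutions $\sigma^*$. For $b\notin C_i$, the entry $q^*(b,a_{-i})$ does not affect these solutions, while $q^*(b,\sigma^*_{-i})-q^*(\sigma^*)$ is strictly increasing in it. So (i) also fails only on a null set. □

LEMMA 6.3. *Fix the noise law and the initial table. For almost every $r$, the following holds almost surely whenever $\sum_t\varepsilon_t=\infty$. The pair $(Q^t,\sigma^t)$ converges to a limit $(Q^\infty,\sigma^\infty)$, where $\sigma^\infty$ is a nonresonant equilibrium of $Q^\infty$. Moreover, $Q^\infty=r$ on the star of some $a$ with $\sigma^\infty(a)>0$.*

*Proof.* By Lemma 3.3, the limit points of $\sigma^t$ form a connected set of equilibria of $Q^\infty=\lim Q^t$.

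By (6.1), for every $T$, at least half of the first $T$ rounds satisfy $m_t>t/(2|A|)$. Since $\varepsilon_t$ is nonincreasing, summation by parts shows that its sum over these rounds is infinite. The sum remains infinite over those of them in which some particular $a$ is played. This $a$ has positive probability under some limit point of $\sigma^t$. Furthermore,
$$\Pr(a^t=(b,a_{-i})\mid\mathcal F_t)\ge\varepsilon_t\Pr(a^t=a\mid\mathcal F_t)/|A_i|.$$
By the conditional Borel–Cantelli lemma, the whole star of $a$ is sampled infinitely often.

Now fix a noise array, a joint action $a$, and counts $k_{a'}\in\{0,1,\dots,\infty\}$ that are infinite on the star of $a$. Consider the table whose entry at $a'$ is the initial value if $k_{a'}=0$, is $r(a')$ if $k_{a'}=\infty$, and is otherwise $r(a')$ plus the mean of the first $k_{a'}$ errors. It satisfies the conclusion of Lemma 6.2 for almost every $r$. There are countably many choices of $a$ and the counts. By Fubini's theorem, for almost every $r$, almost surely all these tables satisfy that conclusion.

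The table $Q^\infty$ is one of them. Hence some limit point of $\sigma^t$ is nonresonant, and so isolated. By connectedness it is the only limit point. □

**6.2. Geometry near a mixed equilibrium.** Fix a nonresonant equilibrium $\sigma^*$ of a table $q^*$, and suppose that it is not pure. Put $V(y)=\frac12\langle y,H^{-1}y\rangle$. Call $a\in C$ *maximal* for $y\in\mathbb T$ if each $a_i$ maximises $y_i$.

LEMMA 6.4. *There are $c_0>0$ and a Lipschitz function $f:\mathbb T\to\mathbb R$, positively homogeneous of degree one and of the same sign as $V$, such that*
$$\langle\nabla f(y),H(\delta_a-\sigma^*)\rangle\ge2c_0\quad\text{if }y\ne0\text{ and }a\text{ is maximal for }y,\tag{6.2}$$
$$f(y+v)-f(y)-\langle\nabla f(y),v\rangle=O\big(\min\{|v|,|v|^2/|y|\}\big)\quad\text{if }y\neq0.\tag{6.3}$$

*Proof.* For a small $\alpha>0$, let $D=V^2+\alpha^2|y|^4$ and $f=VD^{-1/4}$, with $f(0)=0$. This function is homogeneous of degree one and smooth away from zero. Its gradient is therefore bounded and its Hessian is $O(1/|y|)$, which gives (6.3).

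Let primes denote derivatives in the direction $h=H(\delta_a-\sigma^*)$. For some $c>0$,
$$V'=\sum_i\sum_{b\in C_i}\sigma_i^*(b)\big(\max y_i-y_i(b)\big)\ge c|y|.$$
Using $\alpha|V||y|^2\le D/2$, we obtain
$$f'=D^{-1/4}\Big[V'\Big(1-\frac{V^2}{2D}\Big)-\frac{\alpha^2V|y|^2\langle y,h\rangle}{D}\Big]\ge\frac{(c-\alpha|h|)\,|y|}{2D^{1/4}}.$$
Since $D^{1/4}=O(|y|)$, (6.2) holds for small $\alpha$. □

Next we show that a suitable run of low observations leads into the region $f>0$. During such a run, each agent allocates rounds to its actions as Adams's method allocates seats to states [Balinski and Young, 1982].

LEMMA 6.5. *There are an integer $k\ge1$ and $\zeta,c_1>0$ with the following property. Suppose that $a^j$ is maximal for $z^j\in\mathbb T$ for $0\le j<k$, and that*
$$\Big|z^j+\sum_{l<j}g(a^l)\Big|\le\zeta\qquad(0\le j\le k).$$
*Then $f(z^k)\ge c_1$.*

*Proof.* The map $H$ is invertible and has trace zero, so it has a positive eigenvalue. Hence $\{\theta:f(\Phi\theta)>0\}$ is a nonempty open cone. By (iii) and Kronecker's approximation theorem, there are $k\ge1$ and an integer vector $\ell$, with every block summing to $k$, such that $\theta=k\sigma^*-\ell$ lies in this cone and $|\theta_i(b)|<\sigma^*_i(b)/4$ for all $b\in C_i$. Call $\ell_i(b)>0$ the *quota* of $b$.

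Take $\zeta<1/4$, and let $x_i(b)$ count the uses of $b$ in $a^0,\dots,a^{j-1}$. Up to a constant depending on $i$ and $j$, the entry $z_i^j(b)$ is within $\zeta$ of $-x_i(b)/\sigma_i^*(b)$. The ratio $x_i(b)/\sigma_i^*(b)$ exceeds $k-1/4$ if $b$ has reached its quota, and is below $k-3/4$ otherwise. So an action at its quota is never maximal while another action of the same agent is below its quota.

After $k$ steps, all quotas are therefore met exactly, and $-\sum_{l<k}g(a^l)=\Phi\theta$. Take $c_1=f(\Phi\theta)/2$, and decrease $\zeta$ if necessary. □

**6.3. Escape from mixed equilibria.** Put $y^t=y(Q^t,\sigma^t)$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $a^t$. The error $e^t$ in round $t$ is independent of $\mathcal G_t$. Write $\rho_t=r(a^t)-Q^t(a^t)$, so that $\rho_t\to0$ almost surely. We have the exact recursion
$$y^{t+1}=y^t+\frac{h_t}{t}+\frac{e^t+\rho_t}{m_t}\,g_t,\tag{6.4}$$
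where
$$h_t=t\,[y(Q^t,\sigma^{t+1})-y^t],\qquad g_t=\Pi\big(\sigma^{t+1}_{-i}(a^t_{-i})\,\delta_{a_i^t}\big)_i$$
are $\mathcal G_t$-measurable.

Let $U$ be the open ball of radius $\eta<1$ about $(q^*,\sigma^*)$. If the state $(Q^t,\sigma^t)$ is in $U$, then $h_t$ is bounded. If also $a^t\in C$ and $t\ge1/\eta$, then
$$h_t=H(\delta_{a^t}-\sigma^*)+O(\eta),\qquad g_t=\sigma^*(a^t)g(a^t)+O(\eta).\tag{6.5}$$
Implicit constants depend only on $q^*$, $\sigma^*$ and the noise law. We fix $\eta$ so small that $k\eta$ is a sufficiently small multiple of $\zeta$, and so that in $U$:

- the greedy profiles are exactly the $a\in C$ that are maximal for $y^t$;
- $\sigma_i^t(b)\ge\sigma_i^*(b)/2$ for all $b\in C_i$;
- $\langle\nabla f(y^t),h_t\rangle\ge c_0$ in greedy rounds with $y^t\ne0$ and $t\ge1/\eta$.

Let $\Omega$ be the event that the state is in $U$ for all large $t$. Our aim is to show that $\Pr(\Omega)=0$.

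The recursion (6.4) has two step sizes, so we measure a set $S$ of rounds in two ways:
$$d(S)=\limsup_{T\to\infty}\frac1{\log T}\sum_{t\in S,\,t\le T}\frac1t,\qquad\mu(S)=\limsup_{T\to\infty}\frac1{\log T}\sum_{t\in S,\,t\le T}\frac1{m_t}.$$
Both are subadditive, and $d(S)\le\mu(S)\le|A|$. Also, $d(S)$ is at most the upper density of $S$.

LEMMA 6.6. *Let $\{t\in S\}\in\mathcal G_t$ and $D_t\in\mathcal G_{t+M}$ for a fixed $M$. Suppose that $\Pr(D_t\mid\mathcal G_t)\ge p>0$ on $\{t\in S\}$ for all large $t$. Then, almost surely, $\nu(S)\le\nu(\{t\in S:D_t\text{ occurs}\})/p$ for both $\nu=d$ and $\nu=\mu$.*

*Proof.* Let $w_t$ be $1/t$ or $1/m_t$. Split the series $\sum_{t\in S}w_t\,(I\{D_t\}-\Pr(D_t\mid\mathcal G_t))$ according to $t$ modulo $M$. By (6.1), each part is a martingale bounded in $L^2$, so the series converges. □

We first show that the process is rarely within a bounded number of belief steps of indifference.

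LEMMA 6.7. *For $K>0$, let $Z_K=\{t:t|y^t|\le K\}$. Almost surely on $\Omega$, $d(Z_K)=0$.*

*Proof.* Given $L\ge1$ and $\kappa\in(0,1]$, call round $s$ *ordinary* if it is greedy, its state is in $U$, $s\le Lm_s$ and $|\rho_s|\le\kappa$. This property is $\mathcal G_s$-measurable. For $M\ge k$, let $D_t$ be the event that either some round in $[t,t+M]$ is not ordinary, or no round in $[t+k,t+M]$ belongs to $Z_K$.

*Step 1. There are $\kappa,p>0$, depending on $K$ and $L$ but not on $M$, such that $\Pr(D_t\mid\mathcal G_t)\ge p$ on $\{t\in Z_K\}$ whenever $t\ge\max\{M,1/\eta\}$.*

Let $R$ be large in terms of $K$ and $L$. In an ordinary round $s\in[t,t+M]$, we have $1/2\le t/m_s\le L$. Since the noise has full support, the event
$$\big|(t/m_s)\,\sigma^*(a^s)(e^s+\rho_s)+R\big|\le\eta R\tag{6.6}$$
has conditional probability at least some $p_1=p_1(L,R)>0$. So, with probability at least $p_1^k$, either one of the first $k$ rounds is not ordinary, or all $k$ are ordinary and satisfy (6.6).

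In the latter case put $z^j=ty^{t+j}/R$. By (6.4) and (6.5),
$$\Big|z^j+\sum_{l<j}g(a^{t+l})\Big|=O\big(k\eta+(K+k)/R\big)\le\zeta\qquad(0\le j\le k).$$
Writing $F_s=f(ty^s)$, Lemma 6.5 gives $F_{t+k}\ge c_1R$.

Consider an ordinary round $s\in[t+k,t+M)$ with $F_s\ge c_1R/2$. Then $|ty^s|$ is at least a constant multiple of $R$. By (6.3) and (6.4),
$$\mathbb E[F_{s+1}-F_s\mid\mathcal G_s]\ge c_0/2-O(L\kappa)-O(L^2/R)\ge c_0/4$$
for small $\kappa$ and large $R$. The conditional variance is $O(L^2)$.

Stop at the first round that is not ordinary, has $F_s<c_1R/2$, or equals $t+M$. If $F$ falls below $c_1R/2$ after $j$ steps, its martingale part has fallen by at least $b_j=c_1R/2+c_0j/4$. The Hájek–Rényi inequality for a martingale $N$ with $N_0=0$ states that $\Pr(\exists j:|N_j|\ge b_j)\le\sum_j\mathbb E(N_j-N_{j-1})^2/b_j^2$ when $b_j>0$ is increasing [Chow, 1960]. Here this bound is $O(L^2/R)\le1/2$.

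For large $R$, the inequality $F_s\ge c_1R/2$ implies $s\notin Z_K$. Step 1 follows with $p=p_1^k/2$.

*Step 2. Separation of sampling frequencies.* Fix $\epsilon>0$ and put $L_0=1$. Given $L_j$, take $\kappa_j$ and $p_j$ from Step 1 with $L=2L_j$. Then choose $M_j\ge k$ and $L_{j+1}>L_j$ so that
$$k/M_j\le\epsilon p_j,\qquad 2|A|(M_j+1)/L_{j+1}\le\epsilon p_j.$$
Let $\#^t(a)$ count the plays of $a$ before round $t$. At least one of the intervals $(L_j,L_{j+1}]$, $0\le j\le|A|$, contains none of the $|A|$ ratios $t/\#^t(a)$. Let $Z^j$ be the set of $t\in Z_K$ for which the $j$th interval has this property.

For large $t\in Z^j$, every $s\in[t,t+M_j]$ has $s/m_s\le2L_j$ or $s/m_s\ge L_{j+1}/2$. On $\Omega$, for large $t$, a nonordinary round in this window is therefore nongreedy or has $m_s\le2s/L_{j+1}$. By (6.1), such rounds have upper density at most $2|A|/L_{j+1}$. So the set of $t\in Z^j$ whose window contains a nonordinary round has upper density at most $\epsilon p_j$.

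The set of $t\in Z_K$ with no return to $Z_K$ in $[t+k,t+M_j]$ has at most $k$ elements in any $M_j$ consecutive rounds. Its upper density is also at most $\epsilon p_j$.

Lemma 6.6 now gives $d(Z^j)\le2\epsilon$. Hence $d(Z_K)\le2(|A|+1)\epsilon$, and $\epsilon$ was arbitrary. □

The steps $1/m_t$ can be much larger than $1/t$, so rarely sampled entries need a separate argument. It rests on the fact that one high observation encourages all the agents to repeat their actions.

LEMMA 6.8. *For $K>0$, let $S_K=\{t:a^t\in C,\ m_t|y^t|\le K\}$. Almost surely on $\Omega$, $\mu(S_K)=0$.*

*Proof.* Fix an integer $M\ge2$. The rounds of $S_K$ with $t\le Mm_t$ lie in $Z_{KM}$ and have $1/m_t\le M/t$. By Lemma 6.7, they form a set with $\mu=0$. Let $S'$ be the rest of $S_K$.

For a constant $B$ to be chosen, let $D_t$ be the event that rounds $t+1,\dots,t+M$ are greedy and
$$e^t+\dots+e^{t+j-1}\ge B\qquad(1\le j\le M).$$
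A random walk with mean zero and finite positive variance stays nonnegative for $M$ steps with probability at least a constant times $M^{-1/2}$ [Feller, 1971, Sections XII.7 and XVIII.5]. Also $\Pr(e^t\ge B)>0$, and each round $s$ is greedy with conditional probability at least $1-n\varepsilon_s$. Hence $\Pr(D_t\mid\mathcal G_t)\ge cM^{-1/2}$ for large $t$, where $c>0$ depends on $B$ but not on $M$.

Work on $\Omega$, and suppose that $D_t$ occurs for a large $t\in S'$. Write $a=a^t$ and $m=m_t$. We may assume $m\ge M$ and $M|\rho_t|\le1$. Suppose that $a$ is played in rounds $t,\dots,s-1$, where $t<s\le t+M$. Then the table has changed only at $a$, by
$$Q^s(a)-Q^t(a)=\frac{e^t+\dots+e^{s-1}+(s-t)\rho_t}{m+s-t-1}\ge\frac{B-1}{2m}.$$
The beliefs have changed by $O(M/t)=O(1/m)$. Consequently, for some $c'>0$, all $i$ and all $b\in C_i\setminus\{a_i\}$,
$$m\,[y_i^s(a_i)-y_i^s(b)]\ge c'(B-1)-2K-O(1)>2K,$$
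provided that $B$ is large in terms of $K$. Thus $a$ is the only greedy profile in round $s$. It is played again, and $s\notin S_K$.

By induction, $t$ is followed by a block of $M$ rounds outside $S_K$, each with $m_s\le2m_t$. Blocks belonging to different such $t$ are disjoint, so (6.1) gives $\mu(\{t\in S':D_t\text{ occurs}\})\le2|A|/M$. By Lemma 6.6, $\mu(S')\le2|A|/(c\sqrt M)$. Now let $M\to\infty$. □

LEMMA 6.9. $\Pr(\Omega)=0$.

*Proof.* Work on $\Omega$, and put $X_t=1+|e^t|$. For large $t$, (6.4) gives $|y^{t+1}-y^t|=O(X_t/m_t)$. We sum the increments of $f(y^t)$ up to round $T$, in three groups.

By (6.1), consider any series whose $t$th term is $1/m_t$ times a bounded $\mathcal G_t$-measurable factor times a fixed square-integrable function of $e^t$. It differs from the series of its conditional means by a convergent martingale. We use this in each group.

*Rounds with $a^t\notin C$.* These are eventually nongreedy, so they have density zero. The belief weights outside the supports thus tend to zero, and so $g_t\to0$ along these rounds. Each increment is $O(1/t)+o(X_t/m_t)$, and their total is $o(\log T)$.

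*Rounds in $S_K$.* Each increment is $O(X_t/m_t)$. By Lemma 6.8, their total is $o(\log T)$.

*All other rounds.* Here $m_t|y^t|>K$, so (6.3) gives
$$f(y^{t+1})-f(y^t)\ge\frac{\langle\nabla f(y^t),h_t\rangle}t+\frac{e^t+\rho_t}{m_t}\langle\nabla f(y^t),g_t\rangle-\frac{O(\min\{X_t,X_t^2/K\})}{m_t}.$$
The first two groups and the nongreedy rounds have $d=0$. The first terms therefore sum to at least $(c_0-o(1))\log T$. The second terms sum to $o(\log T)$, since $\mathbb Ee^t=0$ and $\rho_t\to0$. The last terms total $O(K^{-1}\log T)+o(\log T)$ in absolute value, since $\mathbb EX_t^2<\infty$.

For large $K$, it follows that $f(y^T)\to\infty$ almost surely on $\Omega$. But $y^T$ is bounded on $\Omega$. □

**6.4. Convergence to a strict equilibrium.** We can now prove the third result.

THEOREM 6.10. *Fix the action sets, a common noise law and an initial table. For Lebesgue-almost every $r\in\mathbb R^A$ and every schedule $(\varepsilon_t)$, the following are equivalent:*

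*(a) $\sum_t\varepsilon_t=\infty$.*

*(b) Almost surely, $\sigma^t$ converges to a strict pure Nash equilibrium $a^*$ of $r$, and $a^*$ is the only greedy profile in all sufficiently late rounds.*

*Proof.* Lemma 4.3, applied to a joint action that is not a strict equilibrium, shows that (b) implies (a).

Assume (a). By Lemma 6.9, each pair $(q^*,\sigma^*)$ with $\sigma^*$ nonresonant and not pure has an open neighbourhood in which the process almost surely does not settle. Countably many of these neighbourhoods cover all such pairs. So the limit $\sigma^\infty$ in Lemma 6.3 is almost surely a pure profile $a^*$.

This profile is a strict equilibrium of $Q^\infty$, and hence is eventually the only greedy profile. By Lemma 6.3, $Q^\infty=r$ on its star. It is therefore a strict equilibrium of $r$. □

COROLLARY 6.11. *For almost every $r$, with common noise and $\varepsilon_t=c/t$, almost surely only $O(\log T)$ of the first $T$ rounds differ from $a^*$. Exactly $1+\sum_i(|A_i|-1)$ of the $\prod_i|A_i|$ joint actions are played infinitely often.*

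*Proof.* Round $t$ is nongreedy with conditional probability at most $nc/t$, so the martingale strong law gives the first claim. Since $\sum_t\varepsilon_t^2<\infty=\sum_t\varepsilon_t$, the joint actions played infinitely often are exactly those in the star of $a^*$. □

## 7. Conclusions

Under private noise, Q-learning fictitious play needs joint exploration by all but one of the agents in a table. Without it, the agents can keep conflicting estimates that drive a permanent cycle. Under common noise, their errors agree and the estimated game keeps its potential. Individual exploration then suffices in generic games, and the noise itself rules out mixed limits.

These results have limits. We treated only averaging step sizes. Sections 5 and 6 use noise with full support. Theorem 5.3 needs of order $n^3$ actions per agent, and the failure probability it supplies may be very small.

Three questions remain open. First, we do not know the exact exponent in GNF on a general graph. Second, Theorem 6.10 may or may not extend to bounded noise and to nongeneric games. Third, we do not know whether limits are generically pure under private noise, where the one-dimensional random walk in Lemma 6.8 becomes $n$-dimensional.

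## References

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62:1545–1558.

Balinski, M. L. and Young, H. P. (1982). *Fair Representation*. Yale University Press.

Baudin, L. and Laraki, R. (2022). Smooth fictitious play in stochastic games with perturbed payoffs and unknown transitions. arXiv:2207.03109.

Chapman, A. C., Leslie, D. S., Rogers, A., and Jennings, N. R. (2011). Convergent learning algorithms for potential games with unknown noisy rewards. OME Working Paper 05/2011, University of Sydney.

Chapman, A. C., Leslie, D. S., Rogers, A., and Jennings, N. R. (2013). Convergent learning algorithms for unknown reward games. *SIAM Journal on Control and Optimization*, 51:3154–3180.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society*, 11:107–111.

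Claus, C. and Boutilier, C. (1998). The dynamics of reinforcement learning in cooperative multiagent systems. In *Proceedings of AAAI-98*, pages 746–752.

Denrell, J. and March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science*, 12:523–538.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley.

Goldberg, P. W., Savani, R., Sørensen, T. B., and Ventre, C. (2011). On the approximation performance of fictitious play in finite games. arXiv:1103.1040.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2:235–250.

Leslie, D. S. and Collins, E. J. (2006). Generalised weakened fictitious play. *Games and Economic Behavior*, 56:285–298.

Marden, J. R., Young, H. P., Arslan, G., and Shamma, J. S. (2009). Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, 48:373–396.

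Panageas, I., Patris, N., Skoulakis, S., and Cevher, V. (2023). Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*, pages 1–28. Princeton University Press.

Swenson, B., Murray, R., and Kar, S. (2018). On best-response dynamics in potential games. *SIAM Journal on Control and Optimization*, 56:2734–2767.

Swenson, B. and Poor, H. V. (2019). Smooth fictitious play in N×2 potential games. arXiv:1912.00251.
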